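\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[on deep networks that are gradients]{on deep networks that are gradients:\\ one path suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A theorem of Saremi says that a feedforward network $\psi:\R^d\to\R^d$ with at least two hidden layers has a symmetric Jacobian only if its input and output weights all lie on one line. Read literally, the statement is false: a set of parameters of measure zero has to be excluded. With that exclusion, we prove it in one paragraph for analytic activations, by pruning the network to a single path. The input weights, output weights and biases are arbitrary, and only the weights between hidden layers need to be generic. The same pruning then handles piecewise $C^1$ activations, including the ReLU, provided that dead units are removed and the biases are generic too.
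\end{abstract}

\maketitle

A vector field $\psi:\R^d\to\R^d$ can be the gradient of a smooth function only if
\begin{equation}\label{eq:sym}
\partial_j\psi_i=\partial_i\psi_j\qquad\text{for all } i,j.
\end{equation}
Motivated by the estimation of score functions, Saremi~\cite{Sar19} asked what Eq.~\ref{eq:sym} demands of a neural network. His main result (Theorem~6 there) is that at depth $L>2$ the input and output weights must all be parallel, unless the output weights all vanish. His Remark~2 adds the convention that a set of measure zero is ignored. The argument, which is the only one we know of, expands Eq.~\ref{eq:sym} as a sum over paths, equates the two sides term by term, cancels the common weights, and solves for a weight-tying matrix. The term-by-term step is not proved.

Without exceptions the theorem cannot be proved, because it is false, and the exceptional set described in~\cite{Sar19} is too small to repair it (Proposition~\ref{prop:false}). We prove it under the measure-zero convention, and in a stronger form: for \emph{every} choice of input and output weights, the exceptions form a null set of the remaining parameters. The idea is to move the weights instead of expanding the Jacobian. If Eq.~\ref{eq:sym} holds on more than a null set, then it still holds after all paths but one are cut, and a network with one path has a Jacobian of rank at most one.

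We begin with one hidden layer, which supplies the only computation needed. Theorem~\ref{thm:main} then treats analytic activations with arbitrary biases. Theorem~\ref{thm:general} treats activations with corners or flat pieces, for which~\cite{Sar19} appeals to a limit. Establishing a generic property of a network from one special choice of weights is a standard device; see Nguyen and Hein~\cite{NH17}, who use it for the rank of feature matrices.

{\bf One hidden layer.} We fix the notation for all depths at once. A network of depth $L$ is given by $h^{(0)}=x$ and
$$ z^{(l)}=\theta^{(l-1)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad \psi=\theta^{(L-1)}h^{(L-1)},$$
where $1\le l\le L-1$ and the widths are arbitrary. The activation $\sigma$ acts entrywise. Throughout, it is locally Lipschitz and is $C^1$ outside a finite set $K$. The \emph{input weights} $u_m\in\R^d$ are the rows of $\theta^{(0)}$, and the \emph{output weights} $v_n\in\R^d$ are the columns of $\theta^{(L-1)}$. Together they are the \emph{outer weights}. The \emph{inner weights} are
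$$W=(\theta^{(1)},\dots,\theta^{(L-2)}).$$
Vectors are \emph{parallel} if they lie on a common line through the origin. We call $\psi$ \emph{symmetric} if Eq.~\ref{eq:sym} holds for almost every $x$; when $\sigma$ is $C^1$, this is the same as for every $x$.

The matrix $vu^\top$ is symmetric exactly when all the minors $v_iu_j-v_ju_i$ vanish, that is, when $u$ and $v$ are parallel. The field $c+v\,g(\langle u,x\rangle)$ has Jacobian $g'(\langle u,x\rangle)\,vu^\top$. So, for a nonconstant $C^1$ function $g$,
\begin{equation}\label{eq:ridge}
c+v\,g(\langle u,x\rangle)\ \text{ is symmetric}\quad\Longleftrightarrow\quad u\text{ and }v\text{ are parallel}.
\end{equation}
A network with one hidden layer is a sum of such fields. It is therefore symmetric whenever each $v_m$ is a multiple of $u_m$, however many directions the $u_m$ span. These are the familiar tied weights~\cite{Vin11}; the untied case is studied in~\cite{IBM16}.

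\begin{remark}\label{rem:zero}\rm
We use one classical fact~\cite{Mit20}: \emph{a real-analytic $F:\R^k\to\R$ that is not identically zero vanishes only on a null set.} For $k=1$ the zeros are isolated. For $k>1$, choose $t_0$ with $F(\cdot,t_0)\not\equiv0$. By induction, $F(a,t_0)\neq0$ for almost every $a\in\R^{k-1}$. For these $a$ the function $F(a,\cdot)$ has isolated zeros, and Fubini's theorem completes the proof.
\end{remark}

{\bf Two hidden layers.} The need for exceptions appears at $L=3$ and persists at every larger depth. We use the two activations named in~\cite{Sar19}, the ReLU and $\sigma_\beta(t)=t/(1+e^{-\beta t})$.

\begin{proposition}[Exceptions exist]\label{prop:false}
Let $d=2$ and $L>2$, and let $\sigma$ be the ReLU or $\sigma_\beta$. There is a symmetric network without biases in which no weight is zero, and the input weights are distinct and span $\R^2$.
\end{proposition}

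\begin{proof}[\bf Proof]
Both activations obey the well-known identity $\sigma(t)-\sigma(-t)=t$. Put
$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\theta^{(0)}=\begin{pmatrix}A\\-A\end{pmatrix},\qquad
\theta^{(l)}=\begin{pmatrix}A&-A\\-A&A\end{pmatrix}$$
for $1\le l\le L-2$, and $\theta^{(L-1)}=\begin{pmatrix}A&-A\end{pmatrix}$. By induction $z^{(l)}=(A^lx,-A^lx)$. Hence $\psi(x)=A^Lx$, and $A^L$ is a symmetric matrix.
\end{proof}

This network contradicts the term-by-term step (Proposition~5 of~\cite{Sar19}). It also lies outside the exceptional set described there, on which all input weights coincide. For an arbitrary $\sigma$, taking every $\theta^{(l)}$ to be the identity matrix gives a diagonal Jacobian, and so another counterexample. That one is a special case of known architectures for gradients~\cite{RLA21,CPM25}.

\begin{remark}\label{rem:where}\rm
It matters where the null set is placed. Let $d\ge2$, and fix everything except the output weights. Those that make $\psi$ symmetric form a linear subspace. If some $\partial_jh^{(L-1)}_n$ is not zero almost everywhere, the subspace is proper: take $v_n=e_i$ with $i\ne j$, and the other output weights zero. So a null set in the space of \emph{all} weights can contain every nonconstant symmetric network, and on that reading the theorem holds vacuously, even for $L=2$. We therefore hold the outer weights fixed. The statements below do distinguish $L>2$ from $L=2$, and they imply the all-parameter statements by Fubini's theorem.
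\end{remark}

{\bf Two or more hidden layers.} A \emph{path from $m$ to $n$} is a choice of one unit in each hidden layer, with $m$ in the first and $n$ in the last. To \emph{prune} to a path is to set the inner weights along it to $1$ and all other inner weights to $0$. The next theorem covers $\sigma_\beta$, $\tanh$, the logistic function and the softplus, among others.

\begin{theorem}[A generic deep symmetric network has one feature]\label{thm:main}
Let $L>2$ and let $\sigma$ be real-analytic and nonconstant. Fix any biases (zero is allowed), any input weights that are not all zero, and any output weights that are not all zero. Then, for all $W$ outside a null set, $\psi$ is symmetric only if the input and output weights are all parallel.
\end{theorem}

\begin{proof}[\bf Proof]
If the closed set of $W$ that make $\psi$ symmetric is null, we are done. Otherwise $\psi$ is symmetric for \emph{every} $W$, by Remark~\ref{rem:zero}, since $\partial_j\psi_i(x)-\partial_i\psi_j(x)$ is analytic in $W$ for each $x$. Given $m$ and $n$, prune to a path from $m$ to $n$. The other units of the last hidden layer become constant, so
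$$\psi(x)=c+v_n\,g(\langle u_m,x\rangle),$$
where $g$ is a composition of translates of $\sigma$. Each translate maps intervals of positive length to intervals of positive length, so $g$ is not constant. By Eq.~\ref{eq:ridge}, $u_m$ is parallel to $v_n$. This holds for all $m$ and $n$. Thus one nonzero $v_n$ puts every $u_m$ on its line, and one nonzero $u_m$ puts every $v_n$ on the same line.
\end{proof}

The converse needs no exceptions. If all outer weights are multiples of a vector $e$, then $\psi(x)=e\,G(\langle e,x\rangle)$ for a scalar function $G$, and this is a gradient.

{\bf Corners and flat pieces.} Call a unit of the last hidden layer \emph{dead} if its output does not depend on $x$, and \emph{live} otherwise. A dead unit only adds a constant to $\psi$, so Eq.~\ref{eq:sym} says nothing about its output weight. Dead units cannot be absorbed into a null set: for the ReLU, $\psi=0$ whenever all entries of $\theta^{(L-2)}$ and $b^{(L-1)}$ are negative. They must be counted as part of the trivial case.

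To do without analyticity, we use the preactivations as coordinates in place of the biases. The Jacobian then becomes a polynomial in $W$.

\begin{theorem}[Piecewise $C^1$ activations]\label{thm:general}
Let $L>2$ and fix any outer weights. For all $(W,b)$ outside a null set, the following holds. If $\psi$ is symmetric, then after the dead units are removed, either all output weights vanish or the input and output weights are all parallel.
\end{theorem}

\begin{proof}[\bf Proof]
Call a unit \emph{active} at $x$ if its preactivation $t$ satisfies $t\notin K$ and $\sigma'(t)\neq0$. Call a path active if all its units are. These are open conditions on $x$.

\emph{Pruning.} Fix $x$. The map $(W,b)\mapsto(W,z)$ translates each $b^{(l)}$ by a continuous function of $W$ and the earlier biases, so it is a homeomorphism that preserves Lebesgue measure. Almost every $z$ has no entry in $K$, and for such $z$ the Jacobian of $\psi$ at $x$ is
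\begin{equation}\label{eq:jac}
J=\theta^{(L-1)}D_{L-1}\theta^{(L-2)}\cdots\theta^{(1)}D_1\theta^{(0)},\qquad D_l=\operatorname{diag}\sigma'(z^{(l)}).
\end{equation}
With $z$ held fixed, $J$ is a polynomial in $W$. Pruning to an active path from $m$ to $n$ turns it into a nonzero multiple of $v_nu_m^\top$. So if some active path has $u_m$ and $v_n$ not parallel, then $J$ is symmetric only for a null set of $W$.

By Fubini's theorem, for almost every $(W,b)$, almost every $x$ has two properties: no preactivation lies in $K$, and if $J$ is symmetric, then every active path has $u_m$ parallel to $v_n$. Fix such a pair $(W,b)$ with $\psi$ symmetric. Since activity is an open condition,
\begin{equation}\label{eq:active}
\text{a path from $m$ to $n$ is active at some $x$}\ \Longrightarrow\ u_m\parallel v_n.
\end{equation}
(If $\sigma'\ne0$ almost everywhere, almost every $z$ makes all paths active, and we can finish as in Theorem~\ref{thm:main}. The next step is needed only otherwise.)

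\emph{Reaching every input weight.} Let $n$ be live, with $v_n\ne0$. Its output is locally Lipschitz and nonconstant, so it has a nonzero gradient at some $x$ where no preactivation lies in $K$. By the chain rule, $n$ is active at $x$, and so is some unit in every hidden layer. Take any $\xi\perp v_n$, and let
$$T=\{t\in\R:\ h^{(1)}(x+t\xi)=h^{(1)}(x)\}.$$
This set is closed and contains $0$. To see that it is open, let $t\in T$. The preactivations of layers $2,\dots,L-1$ at $x+t\xi$ equal those at $x$. So for $s$ in an interval around $t$, each of these layers has an active unit at $x+s\xi$, with $n$ in the last. A first-layer unit with $\langle u_m,\xi\rangle\neq0$ has $u_m$ not parallel to $v_n$. By Eq.~\ref{eq:active} it is inactive throughout the interval, so its output is constant there. The other first-layer units do not depend on $s$. Thus $T$ is open, and $T=\R$.

Since $n$ is live, $\sigma$ is not constant, so $T=\R$ forces $\langle u_m,\xi\rangle=0$ for every $m$. As $\xi\perp v_n$ was arbitrary, every $u_m$ lies on the line $\R v_n$. Some $u_m$ is nonzero, again because $n$ is live, so this line is the same for all such $n$.
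\end{proof}

\begin{remark}\label{rem:relu}\rm
For the ReLU, the biases in Theorem~\ref{thm:general} may be fixed arbitrarily, for instance at zero. With the convention $\sigma'(0)=0$, there are finitely many tuples $(D_1,\dots,D_{L-1})$, so pruning excludes finitely many null sets of $W$, with no change of coordinates. The inputs that produce a given tuple are cut out by finitely many linear inequalities. Hence the tuple is locally constant near almost every $x$. At these points Eq.~\ref{eq:jac} and the chain rule are valid, and the proof goes through with them in place of the points that avoid $K$.
\end{remark}

{\bf Discussion.} We close with the scope of the results.
\begin{itemize}
\item[(i)] Depth enters in one way. For $L>2$, any first-layer unit can be joined to any last-layer unit by a path, so Eq.~\ref{eq:ridge} applies to all pairs $(m,n)$. For $L=2$, a path has $m=n$, and only tied weights result.

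\item[(ii)] The null set must be allowed to depend on the outer weights. Take $d=2$, $L=3$, $\sigma(t)=t^2$, zero biases, input weights $e_1,e_2$, and three units in the second layer. For almost every $W$, the three functions $(W_{n1}x_1^2+W_{n2}x_2^2)^2$ span the same space as $x_1^4$, $x_1^2x_2^2$, $x_2^4$. Suitable output weights then give the symmetric field $(x_1^4,x_2^4)$.

\item[(iii)] For a general activation, the biases in Theorem~\ref{thm:general} cannot be fixed. Let $\sigma(t)=1+e^{t-1}$ for $t\le1$ and $\sigma(t)=2+\log t$ for $t\ge1$. Take $L=3$, zero biases, one input weight $u\neq0$, and two output weights $v,-v$ not parallel to $u$. For all inner weights $w_1,w_2>1$, both units are live, yet $\psi=v\log(w_1/w_2)$ is constant and hence symmetric.

\item[(iv)] The theorems concern exact symmetry. They do not show that a deep network is unable to \emph{approximate} a gradient, nor that training avoids the exceptional set. We make no claim about the conclusions of that kind drawn in~\cite{Sar19}, including those on denoising autoencoders.
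\end{itemize}

\end{document}
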